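# On the Number of Equations Needed to Replace One Inequality in 0/1-Integer Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $C$ bound the absolute values of $n$ integer costs. Bit scaling minimizes these costs over a set of 0/1-vectors by reoptimizing $O(n\log C)$ times after a unit change of one coefficient. It also expresses the 0/1-solutions of one inequality as the union of the solution sets of $O(n\log(nC))$ equations. We prove that both bounds are optimal up to a constant factor for $n\le C\le 2^n$. The first lower bound holds for randomized algorithms whose reoptimization oracle has to be correct only when it is handed an optimal solution. In this model, each of the other 14 problems on Schulz's list requires $\Omega(n^2)$ oracle calls in the worst case. For unrestricted coefficients, we show that the worst-case number of equations is between $\Omega(n^2)$ and $O(n^2\log\log n)$.

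## 1 Introduction

Scaling is one of the few techniques that apply to every linear 0/1-optimization problem. It is also a central step in Schulz's proof that 15 such problems are polynomial-time equivalent [17]. The most modest of these problems is *unit increment*: an optimal solution is known, one cost coefficient changes by one, and a new optimal solution is wanted. Feeding in the costs bit by bit solves the optimization problem with $O(n\log C)$ unit increments [17, Lemma 13].

An algorithm has much more freedom than bit scaling uses. It may round the costs in any way it likes, and it may switch at no charge to any cost vector for which it already knows an optimum. Can this freedom save more than a constant factor?

The question leads to a geometric one. A call to a unit increment oracle can rule out a hidden solution only if that solution lies on a certain hyperplane. To establish that no feasible solution costs less than $\theta$, an algorithm must therefore cover all 0/1-points with $cx<\theta$ by hyperplanes that contain no feasible point.

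For a halfspace, such covers are known to exist. Hansen and Podolskii [7] showed that polynomially many hyperplanes cover the 0/1-points of any halfspace and no others. A scaling argument of Nederlof, van Leeuwen, and van der Zwaan [12] gives $O(n\log(nC))$, and hence $O(n^2\log n)$ for arbitrary coefficients. The best earlier lower bound for halfspaces of which we are aware is $n$, from the theorem of Alon and Füredi [2].

We prove that $\Omega(n\min\{\log C,n\})$ hyperplanes can be necessary whenever $C\ge n$. Their coefficients are unrestricted, and the bound holds even for fractional covers. It follows that bit scaling makes an asymptotically optimal number of unit increments for $n\le C\le 2^n$. The range cannot be extended much further for covers, because we also show that $O(n^2\log\log n)$ hyperplanes always suffice.

Section 2 fixes the model. Section 3 states and proves the lower bounds, and ends with notes on related work. Section 4 collects consequences, and Section 5 proves the upper bound for arbitrary coefficients.

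## 2 Preliminaries

We write $cx$ for the inner product, $e_i$ for the $i$-th unit vector, and $\mathbf 1$ for the all-one vector. Logarithms denoted by $\log$ are binary. For $u\in\mathbb R^m$, let $\|u\|_{\mathbb T}$ be the Euclidean distance from $u$ to $\mathbb Z^m$. It satisfies the triangle inequality, and $\|u\|_{\mathbb T}^2\le\|u\|_1$.

The *exact cover number* $\operatorname{ec}(Y)$ of $Y\subseteq\{0,1\}^n$ is the least number of hyperplanes whose union meets $\{0,1\}^n$ in exactly $Y$ [1]. The 0/1-points of a hyperplane span a rational affine subspace, and a generic rational equation of that subspace has no further 0/1-solutions. We may therefore take a *hyperplane* to be a set $\{x\in\{0,1\}^n: ax=b\}$ with integral $a$ and $b$. It may be empty.

As in [17], an unknown set $X\subseteq\{0,1\}^n$ of feasible solutions is given by oracles, one point $x^0\in X$ is known, and costs are minimized. We provide oracles for the following two problems. The second includes testing feasibility.

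**Unit Increment Problem.** The input is $d\in\mathbb Z^n$, a minimizer $x$ of $d$ over $X$, and an index $i$. Return a minimizer of $d+e_i$ and a minimizer of $d-e_i$.

**Exact Value Problem.** The input is $d\in\mathbb Z^n$ and $b\in\mathbb Z$. Return some $x\in X$ with $dx=b$, or report that there is none.

**Assumption 1.** *A call to the unit increment oracle in which $x$ is not a minimizer of $d$ over $X$ is illegal, and may be answered arbitrarily.*

This is all that an algorithm for the unit increment problem guarantees. An oracle that recognized illegal calls would also test optimality, and our bounds do not cover it. An algorithm may use randomness, unlimited computation, and arbitrarily large numbers. It must be correct with probability at least $2/3$ for every $X$ and all valid oracles. We count its oracle calls.

The other 14 problems of [17] are as follows.

- Given $c$, find a minimizer (*optimization*) or the minimum (*evaluation*). Compare the minimum with a given number (*decision*), or find a solution of cost below that number if there is one (*violation*). Decide whether some minimizer has $i$-th coordinate 1 (*component determination*).
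- Given $c$ and $x\in X$, decide whether $x$ is optimal (*verification*). If it is not, find a cheaper solution (*augmentation*), or one with the largest saving per changed coordinate (*maximum mean augmentation*). Find a cost vector closest to $c$ for which $x$ is optimal (*inverse optimization*).
- Given $c$ and a minimizer $x^*$, find a cheapest solution that differs from $x^*$ in coordinate $i$ (*component negation*). Determine how far $c_i$ can move in both directions while $x^*$ stays optimal (*postoptimality*), or do so for a set of independently moving coefficients (*simultaneous postoptimality*).
- Given $z\in[0,1]^n$, find an inequality that is valid for $X$ and violated by $z$, if one exists (*separation*). Do the same among the inequalities that are tight at a given feasible point (*primal separation*).

We will use the Raikov–Kneser inequality [9]: nonempty compact sets $B,B'\subseteq\mathbb R/\mathbb Z$ satisfy
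$$\operatorname{meas}(B+B')\ge\min\{1,\ \operatorname{meas}B+\operatorname{meas}B'\}.\tag{1}$$

## 3 One Inequality Can Be Quadratically Many Equations

### 3.1 Main Results

**Theorem 1.** *There are constants $\kappa>0$ and $n_0$ such that the following holds for all integers $n\ge n_0$ and $C\ge n$. There exist $c\in\{0,\dots,C\}^n$, $\theta\in\mathbb Z$, and a probability distribution $\mu$ on $Y:=\{x\in\{0,1\}^n:cx<\theta\}$ such that every hyperplane $H\subseteq Y$ satisfies*
$$\mu(H)\le\frac{1}{\kappa\, n\min\{\log C,n\}}.$$
*In particular, $\operatorname{ec}(Y)\ge\kappa\, n\min\{\log C,n\}$. Moreover, $c\mathbf 1=2\theta$, and the 0/1-points with $cx=\theta$ span an affine space of dimension $n-1$.*

The last sentence is needed only to treat separation and primal separation in the next result.

**Theorem 2.** *Let $n$ be sufficiently large, let $C\ge n$, and consider any of the 14 problems above. Under Assumption 1, every algorithm that solves it with unit increment and exact value oracles makes $\Omega(n\min\{\log C,n\})$ calls in expectation on some instance of dimension $n$. If the input contains a cost vector, its entries belong to $\{0,\dots,C\}$. For separation and primal separation, the bound is $\Omega(n^2)$.*

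### 3.2 Proof of Theorem 1

For random costs, rounding $c$ to multiples of $R/n$ produces hyperplanes that each cover about a $1/n$ fraction of the points lying between $R$ and $2R$ below the threshold. We show that no hyperplane does substantially better, even when its fractions are added over all scales $R$.

We first study a symmetric situation. Suppose that $a,w\in\mathbb Z^m$ and $R>0$ satisfy
$$|wz|\le R\quad\text{for all } z\in\{0,\pm1\}^m \text{ with } az=0.\tag{2}$$
Define
$$\varphi(u):=1-\tfrac12\sin^2\pi u,\qquad \psi(u):=1-\tfrac14\sin^2\pi u,$$
$$\rho:=\int_0^1\prod_{j=1}^m\varphi(sa_j)\,ds,\qquad \rho':=\int_0^1\prod_{j=1}^m\psi(sa_j)\,ds,\qquad \ell:=2\ln\frac{2\rho'}{\rho}.$$
Then $0<\rho\le\rho'\le1$, so $\ell>1$. For $|u|\le 1/2$ we have $\sin^2\pi u\ge4u^2$, and therefore
$$|\cos\pi u|\le\varphi(u),\qquad \psi(u)\le e^{-u^2},\qquad \psi(u)/\varphi(u)\ge1+u^2\ge e^{u^2/2}.\tag{3}$$

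The first lemma turns (2) into a simultaneous approximation. The point is that the range of $t$ grows linearly in $N$, while the error grows only like $\sqrt N$.

**Lemma 3.** *Assume (2). For every integer $N\ge1$ and every $t\in[0,N/(6R)]$, there is a real number $s$ with $\|sa+tw\|_{\mathbb T}\le20\sqrt{N\ell}$.*

*Proof.* Put $t_0:=t/N$. Let $u=u(s)\in[-\frac12,\frac12)^m$ be congruent to $sa+t_0w$ modulo $\mathbb Z^m$. For $v\in[-\frac14,\frac14]^m$, let $z\in\{0,\pm1\}^m$ have independent coordinates with $\Pr[z_j=\pm1]=\frac18\pm\frac{v_j}2$. Integrating $\mathbb E\,e^{2\pi\mathrm i\,zu(s)}$ over $s$ gives
$$\int_0^1\prod_j\bigl(\varphi(u_j)+\mathrm i v_j\sin2\pi u_j\bigr)\,ds=\mathbb E\bigl[1_{\{az=0\}}\,e^{2\pi\mathrm i\,t_0wz}\bigr].\tag{4}$$
By (2), $|2\pi t_0wz|\le\pi/3$ whenever $az=0$. Hence the real part of (4) is at least $\frac12\Pr[az=0]$. It is thus nonnegative for every $v$, and at least $\rho/2$ for $v=0$. The same calculation with $\Pr[z_j=\pm1]=\frac1{16}$ shows that $\int_0^1\prod_j\psi(u_j)\,ds\le\rho'$.

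From now on, choose $s\in[0,1]$ at random, with density proportional to $\prod_j\varphi(u_j(s))$, and write $Q:=\|u\|_2^2$. By (3), $\mathbb E\,e^{Q/2}\le2\rho'/\rho=e^{\ell/2}$. Jensen's inequality yields
$$\mathbb E\,Q\le\ell,\qquad \mathbb E\,e^{qQ}\le e^{q\ell}\quad\text{for }0\le q\le\tfrac12.\tag{5}$$

For scalars $|u_j|\le\frac12$ and $|v_j|\le\frac14$, Taylor's theorem and $\varphi\ge\frac12$ give
$$\Bigl|1+\mathrm iv_j\frac{\sin2\pi u_j}{\varphi(u_j)}-e^{2\pi\mathrm iv_ju_j}\Bigr|\le\tfrac{14}{3}\pi^3|v_j||u_j|^3+2\pi^2v_j^2u_j^2\le80|v_j|u_j^2 .$$
Let $\tau:=1/(400\ell)$ and $\|v\|_\infty\le\tau$. The product of the terms $1+\mathrm iv_j\sin(2\pi u_j)/\varphi(u_j)$ then differs from $e^{2\pi\mathrm i\,vu}$ by at most $e^{80\tau Q}-1$. Its expectation has nonnegative real part, by (4). Using (5), we obtain
$$\mathbb E\cos(2\pi\,vu)\ge1-e^{1/5}>-\tfrac14 .\tag{6}$$

Let $U:=\{u(s):\|u(s)\|_2^2\le10\ell\}$. By Markov's inequality, $u\in U$ with probability at least $0.9$. We claim that there are $\bar u,\bar u'\in\operatorname{conv}U$ with
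$$\|2\bar u-\bar u'\|_1<\frac1{3\tau}<134\,\ell.\tag{7}$$
Suppose not. Separating the convex set $2\operatorname{conv}U-\operatorname{conv}U$ from the open 1-norm ball gives $v'$ with $\|v'\|_\infty=1$ and $2h_{\min}-h_{\max}\ge1/(3\tau)$. Here $h_{\min}$ and $h_{\max}$ are the infimum and supremum of $v'u$ over $U$. It follows that $h_{\min}\ge1/(3\tau)$ and $h_{\max}\le2h_{\min}$. Thus $v:=v'/(3h_{\min})$ satisfies $\|v\|_\infty\le\tau$, and $vu\in[\frac13,\frac23]$ for all $u\in U$. But then $\mathbb E\cos(2\pi\,vu)\le-0.45+0.1$, contrary to (6).

Now draw $2N$ points of $U$ from a distribution with mean $\bar u$, and $N$ points of $U$ from a distribution with mean $\bar u'$, all independently. Let $S$ be the sum of the former minus the sum of the latter. Every outcome is congruent modulo $\mathbb Z^m$ to $sa+Nt_0w=sa+tw$ for some $s$. By independence,
$$\mathbb E\,\|S-N(2\bar u-\bar u')\|_2^2\le30N\ell .$$
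Also, $\|N(2\bar u-\bar u')\|_{\mathbb T}^2\le134N\ell$ by (7). Some outcome therefore has $\|S\|_{\mathbb T}\le(\sqrt{30}+\sqrt{134})\sqrt{N\ell}\le20\sqrt{N\ell}$. □

If the multiples of $w/p$ stay far from $\mathbb Z^m$, Lemma 3 forces every equation $ax=b$ to have few solutions.

**Proposition 4.** *Let $0<\gamma\le1$ and $\varepsilon:=\gamma^2/1000$. There is a constant $A=A(\gamma)$ such that the following holds for all sufficiently large $m$. Let $p\le2^{\varepsilon m}$ be an integer, and let $m\le R\le p\sqrt m$. Suppose that $a,w\in\mathbb Z^m$ satisfy (2) and*
$$\|jw/p\|_{\mathbb T}>4\gamma\sqrt m\qquad\text{for } j=1,\dots,p-1.\tag{8}$$
*Then, for every integer $b$, a uniformly random $x\in\{0,1\}^m$ satisfies*
$$\Pr[ax=b]\le\frac{AR}{m^{3/2}p}.$$

*Proof.* Put $\alpha:=\gamma\sqrt m$ and $T:=m^{3/2}p/R$, so that $m\le T\le p\sqrt m$. Fourier inversion and (3) give
$$\Pr[ax=b]\le\int_0^1\prod_j|\cos\pi sa_j|\,ds\le\rho .$$
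We show that $\rho=O(1/T)$, and may assume $\rho\ge1/T$. For large $m$, this implies
$$\ell\le2\ln(2T)\le\alpha^2/400.\tag{9}$$
Hence $N:=\lfloor\alpha^2/(400\ell)\rfloor$ is positive, and $\alpha^2/(800\ell)\le N\le m$.

For every integer $j$ with $0\le j\le Np/(6R)$, Lemma 3 provides $s_j$ with $\|s_ja+jw/p\|_{\mathbb T}\le\alpha$. All these $j$ are smaller than $p$. Let
$$B_r:=\{s\in\mathbb R/\mathbb Z:\|sa\|_{\mathbb T}\le r\}.$$
The translates $s_j+B_\alpha$ are pairwise disjoint. Indeed, a common point for $j\ne j'$ would give $\|(j-j')w/p\|_{\mathbb T}\le4\alpha$, contrary to (8). Therefore
$$\lambda:=\operatorname{meas}B_\alpha\le\frac{6R}{Np}\le\frac{4800\,\ell\sqrt m}{\gamma^2T}.$$
By (9) and $T\ge m$, we have $\lambda<1$ for large $m$.

For $0<r\le\alpha$, the sum of $\lfloor\alpha/r\rfloor$ copies of $B_r$ lies in $B_\alpha$. Since $\lambda<1$, inequality (1) gives $\operatorname{meas}B_r\le2r\lambda/\alpha$. By (3),
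$$\rho'\le\int_0^1e^{-\|sa\|_{\mathbb T}^2}\,ds=\int_0^\infty2re^{-r^2}\operatorname{meas}(B_r)\,dr\le\frac{\sqrt\pi\,\lambda}{\alpha}+e^{-\alpha^2}.$$
The right-hand side is $O(\gamma^{-3}\ell/T)$, where (9) takes care of the second term. Finally, $\rho=2\rho'e^{-\ell/2}\le2\rho'/\ell$, so the factor $\ell$ cancels. □

We now construct the inequality. Let $k:=2^{12}m$. There are $k$ pairs of variables $(x_j,x'_j)$, and both variables of pair $j$ have cost $w_j$. The threshold is half the total cost. The *depth* of a point is the amount by which it falls short of the threshold:
$$\delta(x,x'):=w(\mathbf 1-x-x').$$
Thus $Y$ consists of the points of depth at least 1. In the next three lemmas, $(x,x')$ is uniformly distributed on $\{0,1\}^{2k}$.

**Lemma 5.** *There is a constant $0<\gamma\le1$ such that, for large $m$ and every prime $p$ with $m\le p\le2^m$, some $w\in\{1,\dots,p\}^k$ has the following properties.*

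(a) *The restriction of $w$ to any $m$ coordinates satisfies (8).*

(b) $\Pr[\delta=0]\le4/p$.

*Proof.* Choose $w$ uniformly at random, and let $\eta:=2^{-8196}/3$. Fix $1\le j<p$. The events $\|jw_i/p\|_{\mathbb T}\le\eta$ are independent, and each has probability at most $2\eta+1/p\le3\eta$. The probability that at least $m/2$ of them occur is at most $2^k(3\eta)^{m/2}=2^{-2m}$. So with probability at least $1-2^{-m}$, this happens for no $j$. In that case, (a) holds with $\gamma:=\eta/6$.

For fixed $z\ne0$, the probability that $wz=0$ is at most $1/p$. The vector $\mathbf 1-x-x'$ vanishes with probability $2^{-k}\le1/p$. The average of $\Pr[\delta=0]$ over $w$ is thus at most $2/p$, and (b) holds for at least half of all $w$. □

Fix this $\gamma$, and take $\varepsilon$ and $A$ from Proposition 4. Let $p$ be a prime with $m\le p\le2^{\varepsilon m}$, and take $w$ from Lemma 5. A *scale* is a number $R\in\{m,2m,4m,\dots\}$ with $R\le p\sqrt m$. We give each point the weight
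$$\omega:=\sum_{\text{scales }R}\frac1R\,1_{\{1\le\delta\le R\}}.$$
This weight is at most 1, and it vanishes outside $Y$.

**Lemma 6.** *For large $m$, $\ \mathbb E\,\omega\ge\dfrac{\log p}{1000\,p\sqrt m}$.*

*Proof.* The depth is the difference of $w(\mathbf 1-x')$ and $wx$, which are independent and identically distributed. Their variance is at most $kp^2/4$. By Chebyshev's inequality, each lies with probability at least $3/4$ in a fixed interval of length $2p\sqrt k=128p\sqrt m$.

For a scale $R$, cover this interval by at most $129p\sqrt m/R$ disjoint half-open intervals of length $R$. By the Cauchy–Schwarz inequality, the two variables fall into the same one with probability at least $R/(230p\sqrt m)$. Symmetry, Lemma 5(b), and $R\ge m$ now give
$$\Pr[1\le\delta\le R]\ge\frac12\Bigl(\frac{R}{230p\sqrt m}-\frac4p\Bigr)\ge\frac R{500p\sqrt m}.$$
There are at least $\log(p/\sqrt m)\ge\frac12\log p$ scales. □

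A hyperplane contained in $Y$ is constrained on one side only, whereas (2) is symmetric. The next proof uses the pairs to bridge this difference.

**Lemma 7.** *For large $m$, every hyperplane $H\subseteq Y$ satisfies*
$$\mathbb E[\omega1_H]\le\frac{128}{k^2}\,\mathbb E\,\omega+\frac{2A}{m^{3/2}p}+e^{-m/4}.$$

*Proof.* Let $H$ be given by $ax+a'x'=b$. An *exchange* is a vector $\sigma\in\{0,\pm1\}^k$ with between one and four nonzero entries, the first of which is $+1$, such that $(a-a')\sigma=0$. Adding $(\sigma,-\sigma)$ to a point changes neither its depth nor the value of $ax+a'x'$. Choose a maximal family of exchanges with disjoint supports.

*Case 1: The family has fewer than $k/8$ members.* The set $J$ of indices outside their supports has at least $k/2$ elements, and it supports no exchange. Let $J_0:=\{j\in J:x_j+x'_j=1\}$. By the Chernoff bound, $|J_0|\ge k/8$ except with probability $e^{-k/32}\le e^{-m/4}$.

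Condition on $x+x'$, which determines $\omega$ and $J_0$, and on all pairs outside $J_0$. The restriction of $x$ to $J_0$ is still uniform. Two restrictions that yield points of $H$ differ in at least five positions, since otherwise their difference would be an exchange up to sign. The Hamming balls of radius 2 around these restrictions are therefore disjoint, and each has at least $|J_0|^2/2$ elements. If $|J_0|\ge k/8$, the conditional probability of $H$ is at most $128/k^2$. This proves the bound.

*Case 2: The family has at least $k/8$ members.* A point *admits* $\sigma$ if adding $(\sigma,-\sigma)$ to it gives a 0/1-point. For the members of the family, these events are independent, and each has probability at least $4^{-4}$. The expected number of admitted members is at least $2m$. Call a point *flexible* if it admits at least $m$ of them. By the Chernoff bound, the other points contribute at most $e^{-m/4}$ to $\mathbb E[\omega1_H]$.

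We may assume that $H$ contains a flexible point of positive weight. Let $R$ be the smallest scale for which $H$ contains a flexible point $y$ of depth at most $R$. Every flexible point of $H$ then has weight at most $2/R$.

Take $m$ members of the family that $y$ admits, and let $I$ consist of their first nonzero positions. For $j\in I$ and the corresponding exchange $\sigma$, we may add either
$$(e_j,0)\qquad\text{or}\qquad(\sigma-e_j,-\sigma)$$
to $y$ without leaving the cube. The first move changes $ax+a'x'$ by $a_j$ and the cost by $w_j$. The second changes them by $-a_j$ and $-w_j$. Moves for different $j$ involve disjoint coordinates.

Consequently, for every $z\in\{0,\pm1\}^I$ with $a_Iz=0$, the hyperplane $H$ contains a point of depth $\delta(y)-w_Iz$. This depth is positive because $H\subseteq Y$. Applying this to $z$ and $-z$ shows that $a_I$, $w_I$, and $R$ satisfy (2).

Condition on all variables other than $x_j$, $j\in I$. Proposition 4 gives $\Pr[H]\le AR/(m^{3/2}p)$. The flexible points thus contribute at most $2A/(m^{3/2}p)$. □

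We can now finish the proof of Theorem 1. Given $n$ and $C$, put $m:=\lfloor n/2^{14}\rfloor$ and $C':=\min\{C,\lfloor2^{\varepsilon m}\rfloor\}$. Choose a prime $p\in[C'/2,C']$. For large $n$, we have $p\ge m$ and $\log p=\Omega(\min\{\log C,n\})$. Let $\mu$ be proportional to $\omega$. By Lemmas 6 and 7, every hyperplane $H\subseteq Y$ satisfies
$$\mu(H)\le\frac{128}{k^2}+\frac{2000A}{m\log p}+1000\,p\sqrt m\,e^{-m/4}=O\Bigl(\frac1{m\log p}\Bigr),$$
because $\log p\le m/1000$.

So far we have used $2k\le n/2$ variables. Append further pairs with costs $1,1,2,4,\dots,2^{\lfloor\log p\rfloor}$, and fill up to dimension $n$ with variables of cost 0. Let $c$ be the resulting vector and $\theta:=c\mathbf 1/2$. Extend $\mu$ by fixing each new pair at $(1,0)$ and the remaining new variables at 0. On this face of the cube, $cx<\theta$ is the original inequality, so the bound on $\mu(H)$ persists.

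It remains to find the dimension of $F:=\{x\in\{0,1\}^n:cx=\theta\}$. Let $k'$ be the total number of pairs, and $\tilde w$ the vector of their costs. The differences of points of $F$ include the swap within any pair and the unit vector of any variable of cost 0. For every $z\in\{0,\pm1\}^{k'}$ with $\tilde wz=0$, they also include a vector whose pair sums are $z$.

List the appended pairs first. Each entry of $\tilde w$ after the first is then the sum of some earlier entries, which gives $k'-1$ linearly independent vectors $z$. Hence $\dim F=k'+(n-2k')+(k'-1)=n-1$. This proves Theorem 1. □

### 3.3 Proof of Theorem 2

**Lemma 8.** *For every nonempty $X\subseteq\{0,1\}^n$, there are valid unit increment and exact value oracles with the following property. To each call belongs a hyperplane $H$, disjoint from $X$, such that the answer is also valid for $X\cup\{y\}$ whenever $y\notin H$.*

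*Proof.* For an exact value call, take $H:=\emptyset$ if a solution is returned, and the queried hyperplane otherwise.

Consider a unit increment call $(d,x,i)$. If it is illegal for $X$, it can be legal for $X\cup\{y\}$ only if $y=x\notin X$. Take $H:=\{x\}$ if $x\in\{0,1\}^n\setminus X$, and $H:=\emptyset$ otherwise.

If the call is legal, let $M$ be the set of minimizers of $d$ over $X$. For $d+e_i$, return a point of $M$ with smallest $i$-th coordinate. For $d-e_i$, return one with largest $i$-th coordinate. These answers are correct because $d$ is integral. If both values of the $i$-th coordinate occur in $M$, take $H:=\emptyset$. Otherwise, take
$$H:=\{z:dz=dx,\ z_i\ne x_i\}=\{z:2d(z-x)+z_i+x_i=1\},$$
which is disjoint from $X$.

Let $y\notin H$. If $dy<dx$, the call is illegal for $X\cup\{y\}$, and any answer is valid. If $dy\ge dx$, adding $y$ changes neither the optimal value nor the values taken by the $i$-th coordinate on the minimizers. The answer is again valid. □

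Take $c$, $\theta$, $Y$, and $\mu$ from Theorem 1. Let $X:=\{0,1\}^n\setminus Y$, and choose $x^0$ with $cx^0=\theta$. For each of the 14 problems, we give an input for which no output is correct for both $X$ and $X\cup\{y\}$, whichever $y\in Y$ is added.

For optimization and evaluation, use $c$. For decision and violation, ask whether there is a solution of cost less than $\theta$. For verification, augmentation, maximum mean augmentation, and inverse optimization, use $c$ and $x^0$.

For separation and primal separation, use $z:=(\frac12-2^{-n^2})\mathbf 1$ and the feasible point $x^0$. The inequality $cx\ge\theta$ is valid for $X$, tight at $x^0$, and violated by $z$. On the other hand, $F$ has dimension $n-1$ and is symmetric about $\frac12\mathbf 1$, while $y$ and $\mathbf 1$ lie on opposite sides of it. So $\frac12\mathbf 1$ is an interior point of $\operatorname{conv}(X\cup\{y\})$. The facets of this polytope have integral inequalities with coefficients of absolute value at most $n!$, and each has slack at least $\frac12$ at $\frac12\mathbf 1$. Hence the polytope contains $z$.

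For the last four problems, apply Theorem 1 in dimension $n-1$, add a coordinate of cost 0, and ask about that coordinate. The added point is now $(y,0)$.

- For component determination, use the feasible set $(X\times\{0\})\cup\{(x^0,1)\}$. Adding $(y,0)$ changes the answer from yes to no.
- For component negation and both postoptimality problems, use $(X\times\{0\})\cup\{(0,1)\}$ with $x^*:=(0,1)$. This point is optimal before and after the addition. The cheapest cost with last coordinate 0, which is also the tolerance of the last coefficient, drops from $\theta$ to $cy$.

A hyperplane that misses either of these feasible sets still obeys the bound of Theorem 1 on the face $x_n=0$.

Now run the algorithm on the set without $y$, using the oracles of Lemma 8. For the set with $y$, choose oracles that give the same answer to every call whose hyperplane misses $y$. With the same random choices, the two runs agree unless $y$ lies on the hyperplane of some call in the first run. Both runs are correct with probability at least $2/3$, so this happens with probability at least $1/3$. Averaging over $y$ according to $\mu$ gives
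$$\mathbb E[\text{number of calls}]\cdot\max_{H\subseteq Y}\mu(H)\ge\tfrac13 ,$$
where the maximum is over hyperplanes. Theorem 1 yields the claimed bound. For separation and primal separation, take $C=2^n$. □

### 3.4 Notes and References

The unit increment problem and its scaling reduction are due to Orlin, Punnen, and Schulz; see [13, 17]. Le Bodic, Pavelka, Pfetsch, and Pokutta [10] gave worst-case examples for bit scaling with an augmentation oracle, and Deza, Pokutta, and Pournin [4] did so for geometric scaling. Those bounds concern particular algorithms. Aaronson et al. [1] showed that arbitrary subsets of the cube can have exponential exact cover number, which is impossible for halfspaces.

The closest precedent for our construction is the quadratic lower bound of Rothvoß and Sanità [16] on the Chvátal rank of polytopes in the unit cube. It nearly matches the bit-scaling bound of Eisenbrand and Schulz [5]. From it we take the idea of a random knapsack vector that is badly approximable at many scales. Their argument concerns valid inequalities. A hyperplane in an exact cover may have feasible points on both sides, and we must also bound the number of points on it.

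The use of level sets and sumsets in Proposition 4 follows Halász [6]. Comparing a random sum with a lazier one is an idea of Kahn, Komlós, and Szemerédi [8]. The sampling step in Lemma 3 is Maurey's argument [14], and Case 1 of Lemma 7 is the Hamming bound.

## 4 Further Consequences

**Corollary 9.** *Let $n\le C\le2^n$, and let costs be bounded by $C$ in absolute value. Under Assumption 1, the number of unit increment calls needed for optimization is $\Theta(n\log C)$, for deterministic and randomized algorithms alike. The same holds for evaluation, decision, violation, verification, augmentation, component determination, component negation, and postoptimality.*

*Proof.* The lower bound is Theorem 2. Each of these problems can be solved by at most two optimizations with coefficients of size $O(nC)$, since a coordinate can be fixed by a cost of that size. Now apply [17, Lemma 13]. □

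One call to an augmentation or component negation oracle answers a unit increment query [17, Lemmas 3 and 7]. By Theorem 2, the reverse simulations can take $\Omega(n^2)$ calls. Likewise, $n$ component negations suffice for optimization [17, Lemma 8], against $\Omega(n^2)$ unit increments.

Nederlof et al. [12] replace a condition $l\le cx\le u$, with $c\ge0$, by a disjunction of at most $(5n+2)\log(u-l)$ equations. Theorem 1, with $l=0$ and $u=\theta-1$, shows that this is optimal up to a constant factor for $n\le C\le2^n$. In the language of [7], some threshold functions cannot be written as an OR of $o(n^2)$ exact threshold functions.

## 5 Arbitrary Coefficients

Every halfspace of $\{0,1\}^n$ has a description with integers of $O(n\log n)$ bits [11]. One might therefore expect the bound $\Theta(n\log C)$ to continue up to $n^2\log n$. It does not.

**Theorem 10.** *For all $c\in\mathbb R^n$ and $\theta\in\mathbb R$, the set $Y=\{x\in\{0,1\}^n:cx<\theta\}$ satisfies $\operatorname{ec}(Y)=O(n^2\log\log n)$.*

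Below, $\Pi_W$ is the orthogonal projection onto $W$. Volumes and lattice determinants are taken in the relevant subspace, and equal 1 in dimension 0. We use three known results.

- *Reis and Rothvoss* [15]. Let $\Lambda$ be a full-rank lattice and $B$ a convex body in a Euclidean space $V$ of dimension at most $D$. The least $t$ with $\Lambda+tB=V$, called the covering radius, is at most
$$O(\log^3(2D))\cdot\max_W\Bigl(\frac{\det\Pi_W\Lambda}{\operatorname{vol}\Pi_WB}\Bigr)^{1/\dim W}.$$
Here $W$ ranges over the nonzero subspaces for which $\Pi_W\Lambda$ is a lattice.
- *Bourgain and Milman* [3]. An origin-symmetric convex body $Q\subseteq\mathbb R^r$ and its polar satisfy $(\operatorname{vol}Q\cdot\operatorname{vol}Q^\circ)^{1/r}=\Omega(1/r)$.
- *Brunn's theorem.* The volumes of parallel hyperplane sections of an origin-symmetric convex body do not increase with their distance from the origin.

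We may assume that $Y$ and its complement are nonempty, and that $c$ and $\theta$ are integral with $O(n\log n)$ bits. Put $D:=n+1$, and identify $x\in\{0,1\}^n$ with $v=(x,1)\in\mathbb Z^D$. The vector $f:=(-2c,\,2\theta-1)$ satisfies $fv\ge1$ on $Y$ and $fv\le-1$ on the complement. We cover the *shells* $\{v:R/2<fv\le R\}$ separately, for $R=1,2,4,\dots$. Only the first $O(D\log D)$ of them can be nonempty. Define
$$K_R:=\operatorname{conv}\Bigl\{\frac{\pm v}{\max\{1,|fv|/R\}}:v\in\{0,1\}^n\times\{1\}\Bigr\},\qquad\|h\|_R:=\max_{u\in K_R}|hu|.$$
The symmetric convex bodies $K_R\subseteq[-1,1]^D$ increase with $R$, and $\|f\|_R\le R$.

**Lemma 11.** *If $g\in\mathbb Z^D$ and $\lambda>0$ satisfy $\|g-\lambda f\|_R\le\lambda R/8$, then shell $R$ can be covered by at most $\lambda R+1$ hyperplanes contained in $Y$.*

*Proof.* Every point $v$ satisfies $|gv-\lambda fv|\le\frac\lambda8\max\{R,|fv|\}$. Thus $gv\le\lambda R/8$ outside $Y$, while $3\lambda R/8\le gv\le9\lambda R/8$ on the shell. Take the hyperplanes $gv=j$ for the integers $j$ in the latter range. □

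Rounding $\lambda f$ coordinatewise, with $\lambda=4D/R$, shows that $O(D)$ hyperplanes suffice for any shell. This recovers the scaling bound. To identify cheaper shells, put
$$\beta:=\frac1{128D},\qquad\xi:=\log^4(2D),\qquad S_R:=\{u\in K_R:|fu|\le\beta R\},$$
$$\Psi(R):=\max_E\ \xi^{\dim E}\,\frac{\operatorname{vol}(S_R\cap E)}{\det(\mathbb Z^D\cap E)},$$
where $E$ ranges over the rational subspaces of $\mathbb R^D$.

Each determinant is at least 1. Each volume is at most $5^D$, as $S_R$ lies in the ball of radius $\sqrt D$. Only finitely many determinants lie below any given bound, so the maximum is attained, and $1\le\Psi(R)\le(5\xi)^D$. Call $R$ *quiet* if $\Psi(4R)<2\Psi(R)$. Since $\Psi$ is nondecreasing, all but $O(D\log\log D)$ powers of two are quiet.

**Lemma 12.** *If $R$ is quiet, shell $R$ can be covered by $O(D/\log D)$ hyperplanes contained in $Y$.*

*Proof.* Let $E$ attain $\Psi(R)$. We show that $f$ is small on $K_R\cap E$, and that the integer vectors orthogonal to $E$ are dense enough to approximate the rest of $f$.

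Suppose that some point $u\in K_R\cap E$ has $fu\ge R/16$. The body $K_R\cap E$ contains the two cones with apexes $\pm u$ over its section at $f$-value 0. Each section at an $f$-value in $[-4\beta R,4\beta R]$ therefore has at least $(1-64\beta)^D\ge\frac12$ times the volume of that central section. By Brunn's theorem, the central section is the largest. It follows that $\operatorname{vol}(S_{4R}\cap E)\ge2\operatorname{vol}(S_R\cap E)$, although $R$ is quiet.

Hence $|fu|\le R/16$ on $K_R\cap E$. By the Hahn–Banach theorem,
$$f=f'+h\qquad\text{with } f'\in E^\perp \text{ and } \|h\|_R\le R/16.\tag{10}$$
If $E=\mathbb R^D$, the shell is empty. Otherwise, we bound the covering radius of $\Lambda:=\mathbb Z^D\cap E^\perp$ with respect to $B:=K_R^\circ\cap E^\perp$.

Let $W\subseteq E^\perp$ have dimension $r\ge1$, and let $\Pi_W\Lambda$ be a lattice. Then $W$ is rational. Put
$$E':=E+W,\qquad Q:=\Pi_W(K_R\cap E'),\qquad\Delta:=\frac{\det(\mathbb Z^D\cap E')}{\det(\mathbb Z^D\cap E)}.$$
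Sections and projections are dual to each other. Thus $\Pi_WB$ is the polar of $Q$ in $W$. Similarly, $\Pi_W\Lambda$ is the dual lattice of $\Pi_W(\mathbb Z^D\cap E')$, and has determinant $1/\Delta$.

With $\eta:=r/(2D)$, consider the symmetric convex body
$$G:=(1-\eta)(S_R\cap E)+\eta(K_R\cap E')\subseteq K_R\cap E'.$$
Its fiber over each point of $\eta Q$ contains a translate of $(1-\eta)(S_R\cap E)$. Since $(1-\eta)^D\ge e^{-r}$,
$$\operatorname{vol}G\ge e^{-r}\eta^r\operatorname{vol}(Q)\operatorname{vol}(S_R\cap E).$$
On $G$ we have $|fu|\le(\beta+\eta)R\le2\eta R$. By Brunn's theorem, at least a fraction $\beta/(2\eta)=1/(128r)$ of $G$ lies in $S_R$. On the other hand, the choice of $E$ gives $\xi^r\operatorname{vol}(S_R\cap E')\le\Delta\operatorname{vol}(S_R\cap E)$. Together, these inequalities yield
$$\frac{\operatorname{vol}Q}{\Delta}\le128\,r\Bigl(\frac{2eD}{r\xi}\Bigr)^r.$$
The Bourgain–Milman inequality now gives
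$$\Bigl(\frac{\det\Pi_W\Lambda}{\operatorname{vol}\Pi_WB}\Bigr)^{1/r}=O(r)\Bigl(\frac{\operatorname{vol}Q}{\Delta}\Bigr)^{1/r}=O(D/\xi).$$

By the theorem of Reis and Rothvoss, the covering radius $t$ is $O(D/\log D)$. Put $\lambda:=16t/R$, and choose $g\in\Lambda$ with $\|g-\lambda f'\|_R\le t$. By (10), $\|g-\lambda f\|_R\le\lambda R/8$, and Lemma 11 applies. □

The quiet shells use $O(D\log D)\cdot O(D/\log D)$ hyperplanes in total, and the others use $O(D\log\log D)\cdot O(D)$. This proves Theorem 10. □

Theorem 10 is an existence result, and we do not claim that the cover can be found in polynomial time. For unrestricted coefficients, a factor of $\log\log n$ remains between Theorems 1 and 10. We also leave open whether the improvement carries over to unit increments, and whether the bound $\Omega(n\log C)$ holds for all $C<n$.

## References

1. J. Aaronson, C. Groenland, A. Grzesik, T. Johnston, and B. Kielak. Exact hyperplane covers for subsets of the hypercube. *Discrete Mathematics*, 344, 2021. arXiv:2010.00315.
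2. N. Alon and Z. Füredi. Covering the cube by affine hyperplanes. *European Journal of Combinatorics*, 14:79–83, 1993.
3. J. Bourgain and V. D. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae*, 88:319–340, 1987.
4. A. Deza, S. Pokutta, and L. Pournin. The complexity of geometric scaling. arXiv:2205.04063, 2022.
5. F. Eisenbrand and A. S. Schulz. Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica*, 23:245–261, 2003.
6. G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8:197–211, 1977.
7. K. A. Hansen and V. V. Podolskii. Exact threshold circuits. In *Proceedings of the 25th IEEE Conference on Computational Complexity*, 2010.
8. J. Kahn, J. Komlós, and E. Szemerédi. On the probability that a random $\pm1$-matrix is singular. *Journal of the American Mathematical Society*, 8:223–240, 1995.
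9. M. Kneser. Summenmengen in lokalkompakten abelschen Gruppen. *Mathematische Zeitschrift*, 66:88–110, 1956.
10. P. Le Bodic, J. W. Pavelka, M. E. Pfetsch, and S. Pokutta. Solving MIPs via scaling-based augmentation. *Discrete Optimization*, 27:1–25, 2018.
11. S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *Journal of the Franklin Institute*, 271:376–418, 1961.
12. J. Nederlof, E. J. van Leeuwen, and R. van der Zwaan. Reducing a target interval to a few exact queries. In *Mathematical Foundations of Computer Science*, 2012. arXiv:1208.4225.
13. J. B. Orlin, A. P. Punnen, and A. S. Schulz. Integer programming: Optimization and evaluation are equivalent. In *Algorithms and Data Structures (WADS)*, 2009.
14. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
15. V. Reis and T. Rothvoss. The subspace flatness conjecture and faster integer programming. In *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*, 2023.
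16. T. Rothvoß and L. Sanità. 0/1 polytopes with quadratic Chvátal rank. *Operations Research*, 65:212–220, 2017.
17. A. S. Schulz. On the relative complexity of 15 problems related to 0/1-integer programming. In *Research Trends in Combinatorial Optimization*, pages 399–428. Springer, 2009.
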